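\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf NONVANISHING MINORS OF DIVIDED DIFFERENCES\\ ON A HALF-LINE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $g$ be a continuous real function on $(0,\infty)$ and let $\Delta(g)$ be
its matrix of divided differences. Assume that the principal minors of
$\Delta(g)$, counted from the lower right corner, are nonzero for every choice
of distinct positive nodes. Nothing is assumed about their signs. We prove that
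$g$ extends to a holomorphic function without zeros in
$\C\setminus(-\infty,0]$, and we find a product representation for it.
If $g$ is not asymptotic at infinity to a multiple of an integer power of $x$,
the description is necessary and sufficient. Up to sign, $g$ or $1/g$ is then
either a transcendental limit of polynomials with nonpositive roots, or a
nonrational complete Bernstein function multiplied by a polynomial with
suitably placed real roots. We also prove that a convergent real power series
whose Hankel determinants of each order have one strict sign, depending
arbitrarily on the order, has no singularities off the positive axis.
\end{abstract}

\section{Introduction.}

Airapetyan \cite{air} proved that the principal minors of the matrix of divided
differences $\Delta(g)$, counted from the lower right corner, are principal
minors of a Bezout matrix. He deduced that two patterns of signs of these
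minors force the roots of the interpolation polynomial to be real. Two
classical theorems can be stated through the same minors. If they follow one
particular pattern for all nodes in an interval, then $g$ maps the upper
half-plane into itself (L\"owner \cite{low}). If they follow another, then $g$
is meromorphic with real zeros and poles (Aissen, Schoenberg and Whitney
\cite{asw}, Edrei \cite{edr}).

In this paper we show that on a half-line no pattern has to be prescribed. If
the minors do not vanish, then all zeros and singularities of $g$ are real.
Nonvanishing is a natural condition, since these minors are the determinants of
rational interpolation (see \cite{dks}). It says that no rational function
meets $g$ at more points than it has free parameters. Systems of functions with
this kind of normality were called perfect by Mahler \cite{mah}.

The earlier results that we know of concern given classes of functions or given
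signs. Pad\'e tables of totally positive series were studied in \cite{ae}.
Bhatia, Friedland and Jain \cite{bfj} proved that the L\"owner matrices of $x^r$
are nonsingular for noninteger $r$. Denisov and Yattselev \cite{dy} study
rational approximation for the two classical classes side by side. For signs of
Hankel and Toeplitz minors of rational functions see \cite{ht,gs}. The removal
of poles one at a time, which we use below, is an idea from \cite{asw}. The main
new difficulty is to pass the first singularity that is not a pole.

\section{Main Results.}

Let $k,j\ge0$, $N=k+j$, and let $X=(x_1,\dots,x_N)$ be distinct nodes. Put
\begin{equation}\label{defD}
D_{k,j}(g;X)=\det\big(g[x_a,\dots,x_{j+b}]\big)_{a,b=1}^k ,
\end{equation}
where an entry is zero if $a>j+b$, and $D_{0,j}=1$. Up to the factor
$(-1)^{k(k-1)/2}$, this is the principal minor of order $k$ of $\Delta(g)$
counted from the lower right corner. Let $\varphi_1,\dots,\varphi_N$ be the
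functions
\begin{equation}\label{sys}
1,\ x,\ \dots,\ x^{j-1},\ g,\ xg,\ \dots,\ x^{k-1}g .
\end{equation}
Then
\begin{equation}\label{coll}
\det\big(\varphi_a(x_b)\big)_{a,b=1}^N=D_{k,j}(g;X)\prod_{a<b}(x_b-x_a).
\end{equation}
This is the determinant computed in \cite[Section 3]{air}. To check
(\ref{coll}), replace each power $x^{a-1}$ by $\prod_{i<a}(x-x_i)$, and replace
evaluation at $x_b$ by the divided difference at $x_1,\dots,x_b$.

If $g$ is smooth and all nodes tend to $x$, then (\ref{defD}) tends to
\[
D_{k,j}(x)=\det\big(g^{(j+b-a)}(x)/(j+b-a)!\big)_{a,b=1}^k ,
\]
which is a positive multiple of the Wronskian of (\ref{sys}).

\begin{definition}
A continuous real function $g$ on an open interval $I$ is called {\em perfect}
on $I$ if $D_{k,j}(g;X)\ne0$ for all $k,j\ge0$ and all distinct nodes in $I$.
Equivalently, if $A$ and $B$ are polynomials, not both zero, with $\deg A<j$ and
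$\deg B<k$, then $A+Bg$ has fewer than $k+j$ zeros in $I$.
\end{definition}

A perfect function has no zeros and is not rational. The functions $-g$ and
$1/g$ are perfect together with $g$.

For $\theta\ge0$ denote by $\cB(\theta)$ the class of functions that are
holomorphic in $\C\setminus(-\infty,-\theta]$, positive on $(-\theta,\infty)$,
and have nonnegative imaginary part in the upper half-plane. These are the
complete Bernstein functions of $x+\theta$ (see \cite{ssv}). We call nonnegative
numbers $r_1,\dots,r_p$ and $s_1,t_1,s_2,t_2,\dots$ {\em separated} if
\begin{equation}\label{sep}
\begin{gathered}
r_1\le\dots\le r_p\le\min(s_1,t_1),\\
s_k\ne t_k,\qquad \max(s_k,t_k)\le\min(s_{k+1},t_{k+1}).
\end{gathered}
\end{equation}
Either list may be empty, and the second may be infinite.

\begin{theorem}\label{main}
Let $g$ be perfect on $(0,\infty)$. Then $g$ extends to a holomorphic function
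without zeros in $\C\setminus(-\infty,0]$. Moreover, one of the functions
$\pm g$, $\pm1/g$ has one of the following three forms.
\begin{itemize}
\item[\rm(A)] An entire function, not a polynomial,
\[
Cx^me^{\gamma x}\prod_{i\ge1}(1+\beta_ix),
\]
where $C>0$, $m\ge0$ is an integer, $\gamma,\beta_i\ge0$ and
$\sum\beta_i<\infty$.
\item[\rm(B)] A finite product
\[
\prod_{i=1}^p(x+r_i)\ \prod_{k=1}^n\frac{x+s_k}{x+t_k}\ f(x)^{\pm1},
\]
where $p,n\ge0$, the numbers $r_i,s_k,t_k$ are separated, $\theta$ is the
largest of them ($\theta=0$ if there are none), and $f\in\cB(\theta)$ is not
rational.
\item[\rm(C)] An infinite product
\[
C\prod_{i=1}^p(x+r_i)\ \prod_{k=1}^\infty\frac{(x+s_k)(1+t_k)}{(x+t_k)(1+s_k)},
\]
where $C>0$, $p\ge0$, the numbers $r_i,s_k,t_k$ are separated, and $t_k-s_k$
changes sign infinitely often.
\end{itemize}
\end{theorem}

The next theorem goes in the opposite direction.

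\begin{theorem}\label{conv}
All functions of the form {\rm(A)} are perfect on $(0,\infty)$. So are all
functions
\begin{equation}\label{B0}
(x+r_1)\cdots(x+r_p)f(x),\qquad 0\le r_i\le\theta,\quad
f\in\cB(\theta)\ \hbox{not rational},
\end{equation}
and, for every sequence of signs $\delta_k=\pm1$, the function
\begin{equation}\label{lac}
\prod_{k=1}^\infty\frac{x+k-\delta_k10^{-k^2}}{x+k}.
\end{equation}
\end{theorem}

\begin{corollary}\label{iff}
{\rm(i)} Let $g$ be continuous and real on $(0,\infty)$, and suppose that there
is no integer $m$ for which $x^{-m}g(x)$ has a finite nonzero limit as
$x\to\infty$. Then $g$ is perfect on $(0,\infty)$ if and only if one of $\pm g$,
$\pm1/g$ has the form {\rm(A)} or the form {\rm(\ref{B0})}.

{\rm(ii)} The functions that are perfect on $\R$ are exactly $Ce^{\gamma x}$
with real nonzero $C$ and $\gamma$.
\end{corollary}

\begin{example}
The functions $\cosh\sqrt x$, $x^r$ with noninteger $r$, and
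$x^l(1+x)^m\log(2+x)$ with integers $l,m\ge0$ are perfect on $(0,\infty)$.
\end{example}

\begin{example}
Let $g=(\cosh\sqrt x+a)/(\cosh\sqrt x+b)$ with distinct $a,b\in[-1,1]$. Both
$g-1$ and $1/g-1$ are multiples of reciprocals of functions {\rm(A)}. Adding a
constant to a function does not change its minors with $j\ge k$, and the
remaining minors of $g$ are nonzero multiples of such minors of $1/g$. Hence $g$
is perfect on $(0,\infty)$. It has the form {\rm(C)}.
\end{example}

\begin{remark}
The forms {\rm(B)} and {\rm(C)} are stated only as necessary conditions, and
separation alone does not imply that a function is perfect. For instance,
$(x+1)(x+5)(x+5)^\varepsilon/((x+2)(x+3))$ has the form {\rm(B)}, but it is not
monotone on $(0,\infty)$ for small $\varepsilon>0$. We do not know whether a
function that is perfect on a bounded interval must extend to the upper
half-plane.
\end{remark}

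For the continuation of $g$ itself, it is enough to know the signs of the minors
at one point. By Pringsheim's theorem, a power series whose coefficients have
one sign has a nearest singularity on the positive axis. If the Hankel
determinants of every order have one sign, then all the singularities are there.

\begin{theorem}\label{hank}
Let $f(z)=\sum_{n\ge0}c_nz^n$ be a real power series with radius of convergence
$R\in(0,\infty]$. Suppose that there are signs $\eta_k=\pm1$ such that
\begin{equation}\label{sr}
\eta_1\cdots\eta_k\,\det(c_{n+a+b})_{a,b=0}^{k-1}>0
\qquad\hbox{for all }k\ge1,\ n\ge0 .
\end{equation}
Then $f$ extends holomorphically to $\C\setminus[R,\infty)$. More precisely,
there are numbers $1/R=u_1\ge u_2\ge\dots\ge0$, with limit $u$, and real numbers
$d_0,d_1,\dots$ for which the following holds, where
$\Pi_r(z)=\prod_{i\le r}(1-u_iz)$.
\begin{itemize}
\item[\rm(a)] If $\eta_{r+1}=\eta_{r+2}=\cdots$, then for a positive measure
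$\mu$
\[
f(z)=\sum_{i=0}^{r-1}\frac{d_iz^i}{\Pi_{i+1}(z)}
\pm\frac{z^r}{\Pi_r(z)}\int_{[0,u_{r+1}]}\frac{d\mu(t)}{1-tz}.
\]
\item[\rm(b)] If $u=0$, then $f$ is meromorphic in $\C$, with poles among the
points $1/u_i$.
\item[\rm(c)] If $u>0$ and $\eta_k$ changes sign infinitely often, then
$|d_i|^{1/i}\to0$ and $f(z)=\sum_{i\ge0}d_iz^i/\Pi_{i+1}(z)$. In particular,
$f$ is holomorphic except at the points $1/u_i$ and $1/u$.
\end{itemize}
\end{theorem}

When all $\eta_k=1$, this is the theorem of Stieltjes.

\begin{corollary}\label{half}
Let $g$ be continuous and real on $(0,\infty)$, and let $m\ge0$ be an integer.
If $D_{k,j}(g;X)\ne0$ for all $j\ge k+m$ and all distinct positive nodes, then
$g$ extends holomorphically to $\C\setminus(-\infty,0]$.
\end{corollary}

For rational functions the same method gives a theorem on the separation of
roots.

\begin{theorem}\label{rat}
Let $P$ and $Q$ be coprime monic real polynomials of degrees $n$ and $n+p$,
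$p\ge0$. Suppose that, for all $k,j\ge0$, every nonzero polynomial $AP+BQ$ with
$\deg A<j$ and $\deg B<k$ has fewer than $k+j$ distinct positive roots. Then
\[
P=\prod_{k=1}^n(x+t_k),\qquad Q=\prod_{i=1}^p(x+r_i)\prod_{k=1}^n(x+s_k),
\]
where the numbers $r_i,s_k,t_k$ are real, nonnegative and separated.
\end{theorem}

\section{Proofs.}

Besides Pringsheim's theorem, we use the following classical facts.
\begin{itemize}
\item[(F1)] (Fekete; see \cite[Chapter 2]{pin}.) Suppose that, for each
$l\le k$, the minors of a matrix formed from its first $l$ rows and $l$
consecutive columns have a common strict sign. Then the minors formed from the
first $l$ rows and any $l$ columns have that sign. (Changing the signs of rows
reduces this to the positive case.) If these minors of an upper triangular
matrix are all positive, then all its minors are nonnegative.
\item[(F2)] (\cite{asw,edr}.) If $c_0>0$, $c_n=0$ for $n<0$, and all minors of
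$(c_{b-a})$ are nonnegative, then
$\sum c_nz^n=c_0e^{\gamma z}\prod(1+\beta_iz)/\prod(1-\alpha_iz)$, where
$\gamma,\alpha_i,\beta_i\ge0$ and $\sum(\alpha_i+\beta_i)<\infty$.
\item[(F3)] (P\'olya \cite{pol}.) If the Wronskians of
$\varphi_1,\dots,\varphi_l$, $l=1,\dots,N$, have no zeros in an interval, then
every nontrivial combination of $\varphi_1,\dots,\varphi_N$ has fewer than $N$
zeros there.
\item[(F4)] (\cite{bw,wid}.) A continuous function on an open interval whose
divided differences of order $j$ have one sign is of class $C^{j-2}$. A
completely monotone function on a half-line is real analytic. An absolutely
monotone function on $(0,\infty)$ is entire.
\item[(F5)] (Stieltjes; see \cite{wid}.) If (\ref{sr}) holds with all
$\eta_k=1$, then $c_n=\int t^nd\mu(t)$ for a positive measure $\mu$ on
$[0,\infty)$. Its support lies in $[0,1/R]$ if the series has radius $R>0$.
\end{itemize}

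We begin with Theorem \ref{hank}.

\begin{lemma}\label{ext}
Under the assumptions of Theorem \ref{hank}, the sequence
$c'_n=c_{n+1}-u_1c_n$, where $u_1=1/R$, satisfies {\rm(\ref{sr})} with the signs
$\eta'_k=-\eta_{k+1}$. If moreover $R<\infty$ and $c_nR^n\to0$, then all the
$\eta_k$ are equal.
\end{lemma}

\pf{Proof.} Put $\varepsilon_k=\eta_1\cdots\eta_k$ and
$h_n=(c_n,c_{n+1},\dots)^T$, and define $h'_n$ in the same way from $c'$. For
$l$ columns let $[\,\cdot,\dots,\cdot\,]$ be the determinant of their first $l$
rows. By (F1), $[h_{n_1},\dots,h_{n_l}]$ has the sign $\varepsilon_l$ whenever
$n_1<\dots<n_l$.

By (\ref{sr}) with $k=1,2$, the ratios $c_{n+1}/c_n$ are positive and monotone,
so they tend to $u_1$. Hence $h_m/|c_m|$ tends entrywise to
$w=\eta_1(1,u_1,u_1^2,\dots)^T$, and
\begin{equation}\label{lim}
\varepsilon_l\,[h_{n_1},\dots,h_{n_{l-1}},w]\ge0 .
\end{equation}
Subtracting from each row $u_1$ times the preceding one gives
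\begin{equation}\label{elim}
[h_n,\dots,h_{n+k-1},w]=(-1)^k\eta_1\,[h'_n,\dots,h'_{n+k-1}].
\end{equation}

Suppose that this determinant is zero. Then $w=\sum_{i=1}^k\xi_ih_{n+i-1}$ in
the first $k+1$ rows. Apply (\ref{lim}) to the columns $h_n,\dots,h_{n+k-1}$
with the $i$th one omitted. This gives $(-1)^{k-i}\xi_i\ge0$. Applying it to the
same columns together with $h_{n+k}$ gives $(-1)^{k+1-i}\xi_i\ge0$. So all
$\xi_i=0$, which is impossible because the first entry of $w$ is nonzero. Thus
$[h'_n,\dots,h'_{n+k-1}]$ has the strict sign
$\varepsilon'_k=(-1)^k\eta_2\cdots\eta_{k+1}$. This is the first statement.

If $c_nR^n\to0$, then $h_n=-\sum_{m\ge0}R^{m+1}h'_{n+m}$, since the sum
telescopes. Therefore
\begin{align*}
[h_n,\dots,h_{n+k-1}]&=[h_n,h'_n,\dots,h'_{n+k-2}]\\
&=(-1)^k\sum_{m\ge k-1}R^{m+1}[h'_n,\dots,h'_{n+k-2},h'_{n+m}].
\end{align*}
By (F1) for $c'$ we get $\varepsilon_k=(-1)^k\varepsilon'_k$, that is,
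$\eta_1=\eta_{k+1}$. \eop

\pf{Proof of Theorem \ref{hank}.} Put $c^{(0)}=c$ and
$c^{(r)}_n=c^{(r-1)}_{n+1}-u_rc^{(r-1)}_n$, where $1/u_r$ is the radius of
convergence of $f_{r-1}=\sum c^{(r-1)}_nz^n$. The radii do not decrease. By
Lemma \ref{ext}, $c^{(r)}$ satisfies (\ref{sr}) with the signs
$(-1)^r\eta_{r+k}$. With $d_i=c^{(i)}_0$ we have
$(1-u_rz)f_{r-1}=d_{r-1}+zf_r$, so
\begin{equation}\label{newt}
f(z)=\sum_{i=0}^{r-1}\frac{d_iz^i}{\Pi_{i+1}(z)}+\frac{z^rf_r(z)}{\Pi_r(z)} .
\end{equation}
This gives (b) at once, and (a) follows from (F5) applied to $\pm c^{(r)}$.

In case (c) put $e^{(r)}_n=|c^{(r)}_n|$. Then
\begin{equation}\label{updown}
e^{(r)}_n=\begin{cases}
e^{(r-1)}_{n+1}-u_re^{(r-1)}_n&\hbox{if }\eta_r\ne\eta_{r+1},\\[2pt]
u_re^{(r-1)}_n-e^{(r-1)}_{n+1}&\hbox{if }\eta_r=\eta_{r+1}.
\end{cases}
\end{equation}
We claim that for every $r\ge1$
\begin{equation}\label{grow}
y_n:=e^{(r-1)}_{n+1}-u\,e^{(r-1)}_n\ge0\qquad(n\ge0).
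\end{equation}
If $\eta_r\ne\eta_{r+1}$, this follows from (\ref{updown}) and $u_r\ge u$. Let
$\eta_r=\eta_{r+1}$, and suppose that the claim holds for $r+1$. Then
$u_ry_n-y_{n+1}=e^{(r)}_{n+1}-ue^{(r)}_n\ge0$, so $y_n/u_r^n$ does not increase.
By (\ref{updown}), $e^{(r-1)}_n/u_r^n$ decreases to a limit $\ell\ge0$. Hence
$y_n/u_r^n\to(u_r-u)\ell\ge0$, and $y_n\ge0$. Since $\eta_r\neq\eta_{r+1}$ for
arbitrarily large $r$, downward induction proves (\ref{grow}) for all $r$.

Fix $v>u$ and put $S_r=\sum_ne^{(r)}_nv^{-n}$. Let $r$ be so large that
$u_r<v$; then $S_{r-1}<\infty$. In the first case of (\ref{updown}) we have
$S_r\le(v-u_r)S_{r-1}$. In the second case (\ref{grow}) gives
$S_r\le(u_r-u)S_{r-1}$. Thus $S_r\le(v-u)S_{r-1}$ in both cases. Since $v$ can
be taken arbitrarily close to $u$,
\[
\max_{|z|\le R/2}|f_r(z)|^{1/r}\to0 .
\]
In particular $|d_r|^{1/r}\to0$, and the last term of (\ref{newt}) tends to zero
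near the origin. The series in (c) converges locally uniformly away from the
points $1/u_i$ and $1/u$. This proves (c). The three cases cover all
possibilities. \eop

We turn to perfect functions. The next lemma allows us to work with nonstrict
inequalities.

\begin{lemma}\label{weak}
Let $g$ be positive, real analytic and not rational on an open interval $I$. If
none of the functions $D_{k,j}(x)$ changes sign on $I$, then none of them
vanishes on $I$, and $g$ is perfect on $I$.
\end{lemma}

\pf{Proof.} The functions (\ref{sys}) are analytic and linearly independent, so
$D_{k,j}\not\equiv0$. Let $U$ be the system (\ref{sys}) for the pair
$(k-1,j-1)$, and put $\varphi=x^{j-1}$, $\psi=x^{k-1}g$. Jacobi's identity
\[
W(U,\varphi)W(U,\psi)'-W(U,\varphi)'W(U,\psi)=W(U)W(U,\varphi,\psi)
\]
for Wronskians gives
\[
\frac{D'_{k,j-1}}{D_{k,j-1}}-\frac{D'_{k-1,j}}{D_{k-1,j}}
=(k+j-1)\frac{D_{k,j}D_{k-1,j-1}}{D_{k,j-1}D_{k-1,j}} .
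\]
The right side does not change sign, so it has no simple poles. Hence
$D_{k,j-1}$ and $D_{k-1,j}$ vanish to the same order at each point of $I$. The
order of $D_{k,j}$ therefore equals that of $D_{0,k+j}=1$. Now apply (F3). \eop

Let $g>0$ be perfect. The set of increasing tuples of nodes is connected, so
$D_{k,j}(g;X)$ has a sign $\sigma_{k,j}$ that does not depend on $X$. We have
$\sigma_{0,j}=\sigma_{k,0}=1$. The {\em pattern} of $g$ is the array
\[
q_{k,j}=\sigma_{k,j}\,\sigma_{k-1,j}\,\sigma_{k,j-1}\,\sigma_{k-1,j-1},
\qquad k,j\ge1,
\]
with rows $k$ and columns $j$. Thus $\sigma_{k,j}=\prod_{a\le k,\,b\le j}q_{a,b}$,
and $g$ increases or decreases according as $q_{1,1}=1$ or $q_{1,1}=-1$. By
(\ref{coll}),
\[
D_{k,j}(1/g;X)=(-1)^{kj}D_{j,k}(g;X)\Big/\prod_ig(x_i),
\]
so the pattern of $1/g$ is $(-q_{j,k})$. The pattern of $g(-x)$ is $(-q_{k,j})$.

Let $p$ be an integer or $\pm\infty$. We say that the pattern has {\em index}
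$p$ if
\[
q_{k,j}=1\ \hbox{ for }j-k<p,\qquad q_{k,j}=-1\ \hbox{ for }j-k>p .
\]
No condition is imposed on the diagonal $j-k=p$, so a pattern may have two
consecutive indices. If $g$ has index $p$, then $1/g$ has index $-p$.

\begin{lemma}\label{inf}
Let $g>0$ be perfect on a half-line $(-\theta,\infty)$. Then its pattern has an
index, $g$ is real analytic, and $\sigma_{k,j}D_{k,j}(x)>0$ on the half-line.
The diagonal $j-k=m$ of the pattern is constant unless $x^{-m}g(x)$ has a finite
nonzero limit as $x\to\infty$. If $g$ is perfect on $\R$, its index is infinite.
\end{lemma}

\pf{Proof.} Let $x_N\to\infty$ in (\ref{coll}), keeping $x_1<\dots<x_{N-1}$
fixed. If one of the functions (\ref{sys}) dominates all the others, the sign of
the determinant is that of its cofactor. Hence
\begin{align}
\sigma_{k,j}&=(-1)^k\sigma_{k,j-1}&&\hbox{if }j\ge1\hbox{ and }x^{k-j}g(x)\to0,
\label{rel1}\\
\sigma_{k,j}&=\sigma_{k-1,j}&&\hbox{if }k\ge1\hbox{ and }x^{k-j}g(x)\to+\infty.
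\label{rel2}
\end{align}
It follows that $q_{k,j}=-1$ in the first case and $q_{k,j}=1$ in the second.
For every integer $m$ the function $x^{-m}g(x)$ takes each value finitely often,
so it has a limit in $[0,\infty]$. This proves the statements on the index and
on the diagonals.

By (F4), $g\in C^\infty$. If the index is not $+\infty$, the derivatives of $g$
eventually alternate in sign, so $g$ is analytic by (F4). Otherwise this applies
to $1/g$. Lemma \ref{weak} now gives $\sigma_{k,j}D_{k,j}(x)>0$.

If $g$ is perfect on $\R$, then both $(q_{k,j})$ and $(-q_{k,j})$ have an index.
This is possible only if the pattern is constant. \eop

Suppose that $g>0$ is perfect on a half-line $(-\theta,\infty)$ and has a finite
index $p$. Fix $x_0>-\theta$, write $g(x_0-z)=\sum c_nz^n$ with $c_n=0$ for
$n<0$, and put
\[
T_{k,j}=\det(c_{j+b-a})_{a,b=1}^k=(-1)^{kj}D_{k,j}(x_0).
\]
For $j>\max(0,k+p)$ we have $\sigma_{k,j}=(-1)^k\sigma_{k,j-1}$. Therefore
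\begin{equation}\label{rows}
\hbox{the sign of $T_{k,j}$ is the same for all }j\ge\max(0,k+p).
\end{equation}
In particular, the $c_n$ eventually have one sign. By Pringsheim's theorem, the
radius $R$ of the series is the distance from $x_0$ to the first singular point
met when $g$ is continued to the left along the real axis.

Since $\det(c_{n+a+b})_{a,b=0}^{k-1}=(-1)^{k(k-1)/2}T_{k,n+k-1}$, the sequence
$c_n$, $n\ge\max(0,p+1)$, satisfies (\ref{sr}). Row $k$ of the pattern consists
of a finite number $\lambda_k$ of entries $1$, followed by entries $-1$. Taking
$j$ large, we find that the signs in (\ref{sr}) are
\begin{equation}\label{eta}
\eta_k=(-1)^{k-1}(-1)^j\prod_{b\le j}q_{k,b}=(-1)^{k-1+\lambda_k}.
\end{equation}

\begin{lemma}\label{cont}
Let $g>0$ be perfect on $(-\theta,\infty)$ with a finite index. If $g$ continues
to a real analytic function without zeros on $(-\theta',\infty)$, where
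$\theta<\theta'\le\infty$, then $g$ is perfect there.
\end{lemma}

\pf{Proof.} Let $j\ge\max(0,k+p)$ and $0<z<x_0+\theta'$, so that $z<R$. Put
$F(z)=g(x_0-z)$. Then
\begin{align*}
(-1)^{kj}D_{k,j}(x_0-z)
&=\det\left(\frac{(z^aF)^{(j+b)}(z)}{(j+b)!}\right)_{a,b=0}^{k-1}\\
&=\det\Bigg(\sum_{n\ge j}c_{n-a}\binom n{j+b}z^{n-j-b}\Bigg)_{a,b=0}^{k-1}.
\end{align*}
By (\ref{rows}) and (F1), all minors of order $k$ of the matrix
$(c_{n-a})_{0\le a<k,\ n\ge j}$ have the sign of $T_{k,j}$. The minors of the
Pascal matrix are nonnegative. By the Cauchy--Binet formula, $D_{k,j}$ does not
change sign on $(-\theta',\infty)$. The same argument for $1/g$ covers the pairs
with $j\le k+p$. Now apply Lemma \ref{weak}. \eop

Call a pattern a {\em L\"owner pattern} if it has index $0$ and its main
diagonal is constant. Suppose that $g>0$ is perfect on $(-\theta,\infty)$,
$\theta\ge0$, with a L\"owner pattern whose diagonal is $1$. Then
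$\lambda_k=k$, and (\ref{eta}) gives $\eta_k=-1$. By (F5),
\[
g(x_0-z)=c_0-\int_{[0,1/R]}\frac{z\,d\mu(t)}{1-tz},\qquad R\ge x_0+\theta .
\]
Hence $g\in\cB(\theta)$. If the diagonal is $-1$, then $1/g\in\cB(\theta)$.

For any perfect $g>0$ of finite index, consider the largest interval
$(-\theta,\infty)$ to which $g$ continues analytically without zeros. By
Lemma \ref{cont}, $g$ is perfect there, so $\theta<\infty$ by Lemma \ref{inf}.
We call $-\theta$ the {\em endpoint} of $g$. Since $g$ is monotone, it has a
limit $L\in[0,\infty]$ at the endpoint.

\begin{lemma}\label{endp}
{\rm(i)} If $L=\infty$, then $(x+\theta)g$ is perfect on $(-\theta,\infty)$, and
its pattern is obtained by deleting the first row.

{\rm(ii)} If $L=0$, then $g/(x+\theta)$ is perfect on $(-\theta,\infty)$, and
its pattern is obtained by deleting the first column.

{\rm(iii)} If $0<L<\infty$, then $g$ has a L\"owner pattern.
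\end{lemma}

\pf{Proof.} (i) Put $\tilde g=(x+\theta)g$. The determinant (\ref{coll}) for the
pair $(k+1,j)$ does not change if we use the functions
\[
1,\ \dots,\ x^{j-1},\ g,\ \tilde g,\ \dots,\ x^{k-1}\tilde g .
\]
Let the smallest node tend to $-\theta$. There $g$ dominates the other
functions, so $(-1)^j\sigma_{k+1,j}D_{k,j}(\tilde g;X)\ge0$ for all $X$. By
Lemma \ref{weak}, $\tilde g$ is perfect, with signs $(-1)^j\sigma_{k+1,j}$. Its
pattern is therefore $(q_{k+1,j})$.

(ii) Apply (i) to $1/g$.

(iii) By maximality, $-\theta$ is a singular point of $g$, so $R=x_0+\theta$.
The $c_n$ eventually have one sign and $L<\infty$, so $\sum|c_n|R^n<\infty$. By
Lemma \ref{ext}, all the signs (\ref{eta}) are equal. Since the index is finite,
$\lambda_{k+1}-\lambda_k\in\{0,1,2\}$. Hence $\lambda_k=\lambda_1+k-1$.

The same argument for $1/g$ shows that the second column of the pattern contains
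one more entry $-1$ than the first. If $\lambda_1\ge2$, neither column contains
any. Thus either $\lambda_k=k$ for all $k$ or $\lambda_k=k-1$ for all $k$. These
are the two L\"owner patterns. \eop

\pf{Proof of Theorem \ref{main}.} We may assume that $g>0$.

{\bf The first case.} Let the index be infinite. Passing to $1/g$ if necessary,
we have $D_{k,j}(1)>0$ for all $k,j$. By (F1) and (F2), $g(1+z)$ is a product as
in (F2). Since $g$ is analytic and positive on $(0,\infty)$, this product has no
poles, and the zeros of $g$ are nonpositive. Since $g$ is not rational, it has
the form (A).

{\bf The second case.} Let the index be finite. Passing to $1/g$ if necessary,
we may assume that there is a nonnegative index. Let $p$ be the smallest
nonnegative index, and put $\delta_k=q_{k,k+p}$. If $p\ge1$, then some
$\delta_k=1$, for otherwise $p-1$ would be an index.

If $p\ge1$, then $g$ is increasing and its pattern is not a L\"owner pattern. So
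case (ii) of Lemma \ref{endp} occurs. It lowers the index by one and preserves
the sequence $\delta_k$. The endpoint never moves to the right. After $p$ steps
we obtain
\[
g=(x+r_1)\cdots(x+r_p)\,G_0,\qquad 0\le r_1\le\dots\le r_p,
\]
where $G_0$ is perfect, with index $0$ and main diagonal
$\delta_1,\delta_2,\dots$

Suppose that this sequence is not constant and that $\delta_1=1$. Then $G_0$ is
increasing, so case (ii) occurs at its endpoint $-s_1$. The pattern of
$G_0/(x+s_1)$ has entries $-1$ on the main diagonal and entries
$\delta_2,\delta_3,\dots$ just below it. One of the latter is $-1$. This function
is therefore decreasing and does not have a L\"owner pattern. So case (i) occurs
at its endpoint $-t_1$, where $t_1\ge s_1$. The function
\[
G_1=\frac{x+t_1}{x+s_1}\,G_0
\]
is perfect on $(-t_1,\infty)$, with index $0$ and main diagonal
$\delta_2,\delta_3,\dots$ We have $t_1\ne s_1$, since $G_1=G_0$ would make the
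sequence $\delta_k$ constant. If $\delta_1=-1$, the same argument for $1/G_0$
gives such a function $G_1$, perfect on $(-s_1,\infty)$, with $t_1<s_1$.

Repeat this step as long as the remaining diagonal is not constant. We obtain
separated numbers, with $t_k-s_k$ of sign $\delta_k$, and perfect functions
\[
G_n=G_0\prod_{k=1}^n\frac{x+t_k}{x+s_k}
\]
with index $0$ and main diagonal $\delta_{n+1},\delta_{n+2},\dots$ If the
process stops, then $G_n$ has a L\"owner pattern, and $g$ has the form (B).

If it does not stop, then $\delta_k$ changes sign infinitely often. The
intervals between $s_k$ and $t_k$ do not overlap, so for $x>0$ the sequence
\[
\frac{G_n'(x)}{G_n(x)}=\frac{G_0'(x)}{G_0(x)}
-\sum_{k=1}^n\int_{s_k}^{t_k}\frac{dt}{(x+t)^2}
\]
converges. Its $n$th term has the sign $\delta_{n+1}$, so its limit is zero. The
series converges absolutely and locally uniformly in $\C\setminus(-\infty,0]$.
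Integrating from $1$ to $x$, we obtain the form (C).

Each of the three forms is holomorphic and has no zeros in the cut plane. \eop

\pf{Proof of Theorem \ref{conv}.} By Lemma \ref{weak}, it is enough to
approximate each function, locally uniformly in the cut plane, by rational
functions whose determinants $D_{k,j}(x)$ have a nonstrict sign that depends
only on $k$ and $j$.

Let $h$ be a rational function, positive on $(0,\infty)$, with real nonpositive
zeros $-s_1\ge-s_2\ge\cdots$ and poles $-t_1\ge-t_2\ge\cdots$. Extend the
sequences $s_l$ and $t_i$ by terms $+\infty$. Fix $x>0$ and put
$\alpha_i=-1/(x+t_i)$, $\beta_l=1/(x+s_l)$. Then
\[
\frac{h(x+z)}{h(x)}=\frac{\prod_l(1+\beta_lz)}{\prod_i(1-\alpha_iz)}
=\sum_mc_mz^m .
\]
Take $n$ large, and put
\[
M=n+j-k,\qquad P(w)=\prod_{i\le n}(w-\alpha_i),\qquad
Q(w)=\prod_{l\le M}(w+\beta_l).
\]
The coefficient of $w^{-m-1}$ in the expansion of $Q/P$ at infinity is
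$c_{m+1+j-k}$. The divided difference $Q[\alpha_a,\dots,\alpha_b]$ is the
coefficient of $w^{-1}$ in
$(Q/P)\prod_{i<a}(w-\alpha_i)\prod_{i>b}(w-\alpha_i)$. Row and column operations
now give
\begin{equation}\label{bez}
\det(c_{j+b-a})_{a,b=1}^k
=\det\big(Q[\alpha_a,\dots,\alpha_{n-k+b}]\big)_{a,b=1}^k .
\end{equation}
This is \cite[Theorem 2]{air}, with the minor of the Bezout matrix written as a
Toeplitz determinant.

Let $J$ be the upper bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_n$
and superdiagonal $1$. By the Leibniz rule, the matrix of divided differences
of $Q$ is $\prod_{l\le M}(J+\beta_lI)$. By the Cauchy--Binet formula, the right
side of (\ref{bez}) is a sum over families of $k$ nonintersecting paths of $M$
steps, where path $a$ goes from $a$ to $n-k+a$. At step $l$ a path at position
$i$ either moves to $i+1$, with weight $1$, or stays, with weight
$\alpha_i+\beta_l$. Each path stays exactly $j$ times, and at the $b$th stay of
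path $a$ we have $l-i=b-a$. So (\ref{bez}) is a sum of products
\begin{equation}\label{tab}
\prod_{a=1}^k\prod_{b=1}^j\big(\alpha_{i(a,b)}+\beta_{i(a,b)+b-a}\big).
\end{equation}
(This is the rectangular case of a known tableau formula for Schur functions;
see \cite{gg,mac}.)

A function (A) is a limit of polynomials with nonpositive roots. For these all
$\alpha_i=0$, and the products (\ref{tab}) are nonnegative.

A function $f\in\cB(\theta)$ has a representation \cite[Chapter 6]{ssv}
\[
f=C_0+C_1y+\int_{(0,\infty)}\frac{y}{y+t}\,d\nu(t),\qquad y=x+\theta,
\]
with $C_0,C_1\ge0$ and $\nu\ge0$. Replacing $\nu$ by measures of finite support,
we approximate $f$ by rational functions whose zeros and poles lie in
$(-\infty,-\theta]$ and interlace, the rightmost one being a zero. For the
corresponding approximations $h$ of (\ref{B0}) we have
$s_{i+p}\le t_i\le s_{i+p+1}$ for all $i\geq1$. Hence a factor in (\ref{tab}) is
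nonnegative if $b-a\le p$ and nonpositive if $b-a>p$. The sign of the product
depends only on $k$, $j$ and $p$, as required.

It remains to treat (\ref{lac}). Let $h$ be a partial product of it with at
least $k$ factors, or the reciprocal of one. Since both are considered, we may
assume that $j\ge k$. We have $h=1+\sum_i\rho_i/(x+v_i)$, where
\[
|v_i-i|\le\tfrac1{10},\qquad \tfrac12\le10^{i^2}|\rho_i|\le2,
\]
and the sign of $\rho_i$ does not depend on the number of factors. By the
Cauchy--Binet formula, up to a sign depending only on $k$ and $j$, the
determinant $D_{k,j}(x)$ of $h$ equals
\[
\sum_{i_1<\dots<i_k}\ \prod_{a=1}^k\frac{\rho_{i_a}}{(x+v_{i_a})^{k+j}}\
\prod_{a<b}(v_{i_b}-v_{i_a})^2 .
\]
Compare a term having $m=\sum_a(i_a-a)\ge1$ with the first term, in which
$i_a=a$. It is reached from the first by $m$ moves, each raising one index by
one and keeping the indices distinct. A move multiplies the squared Vandermonde
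product by at most $9^k$. At most $m$ indices are changed. Since $i_a-a$ does
not decrease with $a$,
\[
\sum_a(i_a^2-a^2)\ge\sum_a(2a+1)(i_a-a)\ge(k+2)m .
\]
So the ratio of the two terms is at most $(4\cdot9^k10^{-k-2})^m\le25^{-m}$ in
absolute value. There are at most $2^m$ terms with a given $m$. Hence the sum
has the sign of its first term for all $x>0$. \eop

\pf{Proof of Corollary \ref{iff}.} (i) Sufficiency is Theorem \ref{conv}.
Conversely, let $g$ be perfect. By Lemma \ref{inf}, all diagonals of its pattern
are constant. In the second case of the proof of Theorem \ref{main} the process
therefore stops at $G_0$. If $p\ge1$, all $\delta_k=1$. If $p=0$, we can arrange
this by passing to $1/g$. This gives (\ref{B0}).

(ii) Let $g$ be perfect on $\R$. By Lemma \ref{inf} its index is infinite, so
one of $\pm g$, $\pm1/g$ has the form (A) and has no real zeros. It is therefore
an exponential. The converse follows from Theorem \ref{conv} by translation.
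\eop

\pf{Proof of Corollary \ref{half}.} By (F4), $g\in C^\infty$, and the signs
$\sigma_{k,j}$ are defined for $j\ge k+m$. If $|g|$ grows faster than every
power of $x$, then (\ref{rel2}) with $k=1$ shows that some derivative of $\pm g$
is absolutely monotone. In this case $g$ is entire.

Otherwise $x^{-l}g(x)\to0$ along a sequence $x\to\infty$, for some $l$. This is
enough to prove (\ref{rel1}) for $j-k\ge\max(l,m+1)$. Taking $k=1$, we see that
$g$ is real analytic. Choose $x_0>0$ outside the countable set of zeros of the
Wronskians $D_{k,j}(x)$, $j\ge k+m$. By (\ref{rel1}), a tail of the Taylor
series of $g(x_0-z)$ satisfies (\ref{sr}). By Pringsheim's theorem its radius is
at least $x_0$. Now apply Theorem \ref{hank}. \eop

\pf{Proof of Theorem \ref{rat}.} For a rational function $g=Q/P$ in lowest
terms, call $(k,j)$ admissible if $k\le\deg P$ or $j\le\deg Q$. These are the
pairs for which the functions (\ref{sys}) are linearly independent, and they
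remain admissible when $k$ or $j$ is lowered. The hypothesis implies that $g$ is
finite and positive on $(0,\infty)$ and that its admissible minors do not vanish
there.

Lemma \ref{weak}, relations (\ref{rel1}) and (\ref{rel2}), Lemma \ref{cont}, and
parts (i) and (ii) of Lemma \ref{endp} hold for rational functions if they are
restricted to admissible pairs. The index is $p=\deg Q-\deg P$. The proofs need
only the following three observations.
\begin{itemize}
\item In Lemma \ref{weak}, compare the order of $D_{k,j}$ with that of
$D_{0,k+j}=1$ if $k\le\deg P$, and with that of $D_{k+j,0}=g^{k+j}$ if
$j\le\deg Q$. Only admissible pairs occur on the way.
\item In Lemma \ref{cont}, an admissible pair with $j\ge k+p$ has $k\le\deg P$.
So all the minors to which (F1) is applied are admissible.
\item In Lemma \ref{endp}(i), the pair $(k,j)$ is admissible for $(x+\theta)g$
exactly when $(k+1,j)$ is admissible for $g$.
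\end{itemize}

If $g$ is not constant, then $(1,1)$ is admissible. By Lemma \ref{cont}, $g$ is
strictly monotone on the largest interval $(-\theta,\infty)$ that contains none
of its zeros or poles. A positive rational function cannot be strictly monotone
on $\R$, so $\theta<\infty$. The point $-\theta$ is a zero if $\deg Q>\deg P$,
and a pole if $\deg Q<\deg P$. Remove the corresponding linear factor by
Lemma \ref{endp}, and repeat until a constant remains.

All roots of $P$ and $Q$ are removed in this way, from right to left. The first
$p$ of them are roots of $Q$. The others come in consecutive pairs, each
containing one root of $P$ and one root of $Q$. This is (\ref{sep}). \eop

\end{document}
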